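# A short proof of the toric criterion for probability tree models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A staged tree is a coloured probability tree which describes a discrete statistical model. Its parametrisation is monomial, except that the parameters at each vertex must sum to one. Duarte and Görgen showed that these conditions can be dropped without changing the homogeneous equations of the model exactly when the tree is balanced. In this paper we prove their theorem by a single substitution. Rescaling each edge label by a ratio of subtree polynomials sends the sum-to-one relations to zero and preserves the parametrisation, and balance is what makes this rescaling well defined. The proof needs no ideal of model invariants, no localisation and no primality argument.

*Keywords:* Algebraic Statistics; Staged Trees; Toric Ideals; Weight Pushing

## 1. Introduction

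A *staged tree* represents a discrete process by the tree of its possible histories, with two vertices coloured alike when the next step has the same distribution at both (Smith and Anderson, 2008; Collazo et al., 2018). Every discrete Bayesian network can be written in this way. Decomposable graphical models are defined by toric ideals (Geiger et al., 2006), but a general staged tree model is not, because its parameters are tied together by sum-to-one conditions.

The main result of Duarte and Görgen (2020, Theorem 10) says that these conditions can be ignored if and only if the subtree polynomials satisfy a quadratic identity (⋆). Such trees are now called *balanced*. The original proof introduces two ideals of quadrics and shows that one of them agrees with the ideal of the model after localisation. It then uses primality to remove the localisation. Duarte and Solus (2020) and Görgen et al. (2021) quote the theorem from that source. Davies et al. (2023) extend it to multinomial staged trees, again by way of an auxiliary ideal.

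We show here that one change of parameters is enough. The change of parameters is itself classical. It is *weight pushing* for weighted automata (Mohri, 1997; Mohri and Riley, 2001), it is used to renormalise weighted grammars (Chi, 1999), and it is a form of Doob's $h$-transform. Our contribution is to observe that (⋆) makes weight pushing a ring homomorphism on the labels, and that this homomorphism gives the sufficiency of (⋆) immediately. Necessity is a short computation due to Duarte and Görgen, which we include in full.

In Section 2 we set up notation. Section 3 contains the proof, followed by three other forms of the theorem. Section 4 carries out the substitution on an example, and Section 5 compares the argument with the closest earlier work.

The proof of the theorem relies only on the definitions and the three elementary identities given in Section 2. For background on toric ideals see Sturmfels (1996).

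## 2. Staged tree models

### 2.1. Labels and subtree polynomials

Let $\mathcal T=(V,E)$ be a finite tree with at least one edge, directed away from its root $v_0$, in which every non-leaf vertex has at least two children. Each edge $e$ carries an indeterminate $\theta(e)$, its *label*, and $\Theta$ is the set of all labels. We call $\mathcal T$ a *staged tree* if the edges leaving a vertex have distinct labels, and the label sets at any two non-leaf vertices are equal or disjoint. If these sets are equal then the two vertices are in the same *stage*, written $v\sim w$. Leaves may lie at different depths, and a stage may occur several times along one path.

For a non-leaf vertex $v$ we write $s_1,\dots,s_k$ for its labels and $v_i$ for the child reached along $s_i$. If $w\sim v$ then $w_i$ is the child of $w$ reached along the same label $s_i$.

We attach two polynomials to every vertex $v$. The monomial $m(v)$ is the product of the labels on the path from $v_0$ to $v$. The *subtree polynomial* $t(v)$ is the sum, over all directed paths from $v$ to a leaf, of the product of the labels on the path. As a nonempty sum of monomials, it is nonzero. Sorting the paths by their first edge gives

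$$
t(v)=\sum_{i=1}^k s_i\,t(v_i)\quad\text{for a non-leaf }v,\qquad t(\ell)=1\quad\text{for a leaf }\ell. \tag{1}
$$

The tree is *balanced* if, for all $v\sim w$, the identities

$$
t(v_i)\,t(w_j)=t(w_i)\,t(v_j)\qquad\text{for all } i,j=1,\dots,k \tag{$\star$}
$$

hold in $\mathbb R[\Theta]$. The name and the symbolic form of these definitions follow Ananiadi and Duarte (2021).

### 2.2. The two parametrisations

Give the labels positive values which sum to one at every non-leaf vertex. The values of the monomials $m(\ell)$ then form a probability distribution on the leaves, and the *staged tree model* $\mathcal M_{\mathcal T}$ is the set of all distributions obtained in this way.

To describe its equations, let $\mathbb R[p]$ be the polynomial ring with one variable $p_\ell$ for each leaf, and let $z$ be a homogenising variable. Let $\langle\theta-1\rangle\subseteq\mathbb R[z,\Theta]$ be the ideal generated by the polynomials $s_1+\dots+s_k-1$, one for each stage, and let $\pi$ be the quotient map. We define homomorphisms of $\mathbb R$-algebras

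$$
\begin{aligned}
\varphi_{\mathrm{toric}}&:\mathbb R[p]\to\mathbb R[z,\Theta], & p_\ell&\mapsto z\,m(\ell),\\
\varphi&:\mathbb R[p]\to\mathbb R[z,\Theta]/\langle\theta-1\rangle, & \varphi&=\pi\circ\varphi_{\mathrm{toric}}.
\end{aligned}
$$

Duarte and Görgen (2020, Section 3.2) write these maps without $z$ and stipulate that $\ker\varphi$ be read as a homogeneous ideal. Some such convention is needed, since otherwise $\sum_\ell p_\ell-1$ would always lie in one kernel and never in the other. The variable $z$, used also by Duarte and Solus (2020), makes the convention explicit. Indeed, write $\varphi^0$ and $\varphi^0_{\mathrm{toric}}$ for the maps without $z$. If $f$ has homogeneous components $f_d$ then $\varphi(f)=\sum_d z^d\varphi^0(f_d)$. So $\ker\varphi$ is generated by the homogeneous elements of $\ker\varphi^0$, and likewise for the toric maps. Corollary 2 covers the reading in which only $\varphi$ is homogenised.

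We need two more identities. Induction from the leaves in (1) gives

$$
\pi(t(v))=1\qquad\text{for all }v\in V. \tag{2}
$$

Next, let $p_{[v]}$ be the sum of the $p_\ell$ over the leaves of the subtree rooted at $v$. Splitting the corresponding root-to-leaf paths at $v$ gives

$$
\varphi_{\mathrm{toric}}(p_{[v]})=z\,m(v)\,t(v). \tag{3}
$$

## 3. Balanced staged trees

### 3.1. Proof of the criterion

Suppose that the labels are given arbitrary positive values, and that a leaf $\ell$ is drawn with probability proportional to $m(\ell)$. Having reached $v$, the path to that leaf continues to the child $v'$ with probability $\theta(v,v')\,t(v')/t(v)$. These new labels sum to one and describe the same distribution. The only question is whether they respect the stages, and this is where (⋆) enters.

**Theorem 1** (Duarte and Görgen, 2020). *A staged tree satisfies $\ker\varphi_{\mathrm{toric}}=\ker\varphi$ if and only if it is balanced.*

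*Proof.* Suppose that $\mathcal T$ is balanced and let $v\sim w$. Multiplying (⋆) by $s_j$ and summing over $j$ gives $t(v_i)\,t(w)=t(w_i)\,t(v)$ by (1), that is,

$$
\frac{t(v_i)}{t(v)}=\frac{t(w_i)}{t(w)}. \tag{4}
$$

So the ratio $t(v')/t(v)$ depends only on the label of the edge $(v,v')$. We can therefore define an $\mathbb R$-algebra homomorphism $\rho$ from the polynomial ring $\mathbb R[z,\Theta]$ to its field of fractions by

$$
\rho(z)=z\,t(v_0),\qquad \rho\bigl(\theta(v,v')\bigr)=\theta(v,v')\,\frac{t(v')}{t(v)}. \tag{5}
$$

By (1) we have $\rho(s_1+\dots+s_k)=1$ at every stage, so *$\rho$ vanishes on $\langle\theta-1\rangle$*. Along the path from $v_0$ to a leaf $\ell$ the ratios in (5) telescope, giving

$$
\rho\bigl(z\,m(\ell)\bigr)=z\,t(v_0)\cdot m(\ell)\,\frac{t(\ell)}{t(v_0)}=z\,m(\ell),
$$

so *$\rho$ fixes every element of the image of $\varphi_{\mathrm{toric}}$*. If $f\in\ker\varphi$ then $\varphi_{\mathrm{toric}}(f)\in\langle\theta-1\rangle$, and hence

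$$
\varphi_{\mathrm{toric}}(f)=\rho\bigl(\varphi_{\mathrm{toric}}(f)\bigr)=0 .
$$

Thus $\ker\varphi\subseteq\ker\varphi_{\mathrm{toric}}$. The opposite inclusion holds because $\varphi=\pi\circ\varphi_{\mathrm{toric}}$.

Conversely, suppose that the kernels are equal. For $v\sim w$ and any $i,j$, put $q=p_{[v_i]}p_{[w_j]}-p_{[w_i]}p_{[v_j]}$. By (3),

$$
\varphi_{\mathrm{toric}}(q)=z^2\,m(v)\,m(w)\,s_is_j\,\bigl(t(v_i)\,t(w_j)-t(w_i)\,t(v_j)\bigr). \tag{6}
$$

By (2), $\pi$ sends the last factor to zero, so $q\in\ker\varphi=\ker\varphi_{\mathrm{toric}}$. The right-hand side of (6) is therefore zero in $\mathbb R[z,\Theta]$, and cancelling the monomial factor gives (⋆). ∎

### 3.2. Other forms of the criterion

The criterion can be stated in several ways, and we now derive the other versions from the proof above. The first shows that the toric map does not have to be homogenised.

**Corollary 2.** *A staged tree satisfies $\ker\varphi^0_{\mathrm{toric}}=\ker\varphi$ if and only if it is balanced.*

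*Proof.* The quadric $q$ always lies in $\ker\varphi$. So if the two kernels are equal then (6) with $z=1$ gives (⋆).

Now suppose that $\mathcal T$ is balanced. By (4), the integer $\deg t(v)-\deg t(v')$ depends only on the label of the edge $(v,v')$, and we take it as the weight of that label. By telescoping, $m(\ell)$ has the same weight $h=\deg t(v_0)>0$ for every leaf $\ell$. Hence $\varphi^0_{\mathrm{toric}}$ sends forms of degree $d$ to weighted forms of weight $dh$, and its kernel is a homogeneous ideal. This kernel therefore equals $\ker\varphi_{\mathrm{toric}}$, and Theorem 1 applies. ∎

The second version is the one quoted by Görgen et al. (2021, Theorem 2.4). Here a *binomial* is a polynomial with at most two terms, and an ideal is *toric* if it is prime and generated by binomials.

**Corollary 3.** *The ideal $\ker\varphi$ is toric if and only if $\mathcal T$ is balanced.*

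*Proof.* The kernel of a monomial map between polynomial rings is prime, and it is spanned by the differences of monomials with equal images (Sturmfels, 1996, Lemma 4.1). So $\ker\varphi$ is toric for a balanced tree, by Theorem 1.

For the converse, eliminate one label from each stage. This identifies $\mathbb R[z,\Theta]/\langle\theta-1\rangle$ with a polynomial ring, in which the labels of a stage become $s_1,\dots,s_{k-1}$ and $1-s_1-\dots-s_{k-1}$. Since $k\ge2$, the images of $z$ and of all the labels are pairwise non-proportional polynomials of degree one. By unique factorisation, any two distinct monomials of $\mathbb R[z,\Theta]$ then have linearly independent images. So $\langle\theta-1\rangle$ contains no nonzero binomial.

Since $\varphi_{\mathrm{toric}}$ sends binomials to binomials, every binomial in $\ker\varphi$ lies in $\ker\varphi_{\mathrm{toric}}$. If $\ker\varphi$ is toric, the two kernels are thus equal, and $\mathcal T$ is balanced by Theorem 1. ∎

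The third version concerns distributions rather than ideals: compare Coons et al. (2022, Proposition 4.5). Let $\mathcal E_{\mathcal T}$ be the log-linear model obtained by evaluating the vector $\bigl(m(\ell)/t(v_0)\bigr)_\ell$ at all positive values of the labels, with no sum-to-one conditions.

**Corollary 4.** *The models $\mathcal M_{\mathcal T}$ and $\mathcal E_{\mathcal T}$ are equal if and only if $\mathcal T$ is balanced.*

*Proof.* By (2) we always have $\mathcal M_{\mathcal T}\subseteq\mathcal E_{\mathcal T}$. If $\mathcal T$ is balanced, evaluate the rescaled labels (5) at any positive point. The resulting numbers are positive, they sum to one at each stage, and their product along the path to $\ell$ is the value of $m(\ell)/t(v_0)$. Hence $\mathcal E_{\mathcal T}\subseteq\mathcal M_{\mathcal T}$.

Conversely, $q$ vanishes on $\mathcal M_{\mathcal T}$. If it vanishes on $\mathcal E_{\mathcal T}$, then putting $z=1/t(v_0)$ in (6) shows that the last factor of (6) vanishes at all positive points. That factor is then the zero polynomial, which is (⋆). ∎

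## 4. An example and a non-decomposable Bayesian network

We illustrate the substitution on the cell culture tree $\mathcal T_{>0}$ of Duarte and Görgen (2020, Section 6). The root has labels $a_1,a_2$, for a hostile or a benign environment. Its children $v$ and $w$ share the labels $b_1,b_2$, for high or low activity. Both children of $w$ are leaves. Both children of $v$ have labels $c_1,c_2$, for death or survival. Each edge labelled $c_1$ ends in a leaf. Each edge labelled $c_2$ ends in a vertex with labels $d_1,d_2$, for full or partial recovery, whose children are leaves.

Put

$$
D=d_1+d_2,\qquad C=c_1+c_2D,\qquad B=b_1+b_2,\qquad A=a_1C+a_2 .
$$

Then $t(v)=BC$, $t(w)=B$ and $t(v_0)=AB$. Although $v$ and $w$ have different subtrees, both sides of (4) equal $1/B$. In each of the other stages the subtrees are identical, so the tree is balanced. The map $\rho$ sends $z$ to $zAB$ and acts on the labels by

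$$
(a_1,a_2)\mapsto\Bigl(\frac{a_1C}{A},\frac{a_2}{A}\Bigr),\qquad
b_i\mapsto\frac{b_i}{B},\qquad
(c_1,c_2)\mapsto\Bigl(\frac{c_1}{C},\frac{c_2D}{C}\Bigr),\qquad
d_i\mapsto\frac{d_i}{D}.
$$

Each pair of new labels sums to one. The factors $A,B,C,D$ cancel in the images of all eight monomials $za_2b_i$, $za_1b_ic_1$ and $za_1b_ic_2d_j$. So the two kernels agree, and we have not had to compute either of them.

For contrast, consider the binary collider $X_1\to X_3\leftarrow X_2$. The children $v$ and $w$ of the root again share labels $b_1,b_2$, but their four children lie in four different stages. The polynomials $t(v_1),t(v_2),t(w_1),t(w_2)$ are now linear forms $L_1,L_2,L_3,L_4$ in disjoint sets of variables. Formula (5) would assign to $b_1$ the two different values

$$
\frac{b_1L_1}{b_1L_1+b_2L_2}\qquad\text{and}\qquad\frac{b_1L_3}{b_1L_3+b_2L_4}.
$$

Accordingly, with the leaves numbered in order, the quadric $(p_1+p_2)(p_7+p_8)-(p_5+p_6)(p_3+p_4)$ lies in $\ker\varphi$, while its image (6) is a nonzero multiple of $L_1L_4-L_3L_2$.

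## 5. Discussion

The closest earlier argument is the original one. Duarte and Görgen (2020) define an ideal of model invariants $I_{\mathcal T}$ and a path ideal $I_{\mathrm{paths}}$, and for a balanced tree they establish the chain

$$
I_{\mathcal T}\subseteq I_{\mathrm{paths}}\subseteq\ker\varphi_{\mathrm{toric}}\subseteq\ker\varphi .
$$

Their Proposition 6 is an isomorphism between localisations of $\mathbb R[p]/I_{\mathcal T}$ and of the parameter ring. It makes the chain collapse locally, and primality of the last two ideals finishes the proof.

The inverse of that isomorphism sends a label to the conditional probability $p_{[v']}/p_{[v]}$. By (3), our rescaled label is $\varphi_{\mathrm{toric}}(p_{[v']})/\varphi_{\mathrm{toric}}(p_{[v]})$, so the two proofs share this probabilistic idea. The saving comes from applying it to the parameters rather than to the atomic probabilities. On the parameters, the compatibility with the stages is the identity (4) and does not have to be imposed by passing to a quotient. The two auxiliary ideals, the local isomorphism and the primality step all become unnecessary. The longer route does give something that ours does not, namely a description of $\ker\varphi$ as a saturation of $I_{\mathcal T}$ for every staged tree.

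A telescoping change of labels also appears in Görgen et al. (2020, Propositions 1 and 2). There the role of $t(v)$ is played by the monomial of one chosen path below $v$, and sums over subtrees are used to return to the original labels. The aim is to find the natural parameters of an exponential family, and the two kernels are not compared. To our knowledge, weight pushing has not previously been used to prove Theorem 1.

Finally, the proof explains the form of (⋆). The equations (4) make the vectors $(t(v_i))_i$ and $(t(w_i))_i$ proportional, so they imply (⋆) as well as following from it. A staged tree is thus balanced precisely when weight pushing preserves its colouring.

## References

Ananiadi, L., Duarte, E., 2021. Gröbner bases for staged trees. *Algebraic Statistics* 12, 1–20.

Chi, Z., 1999. Statistical properties of probabilistic context-free grammars. *Computational Linguistics* 25, 131–160.

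Collazo, R.A., Görgen, C., Smith, J.Q., 2018. *Chain Event Graphs*. Chapman & Hall/CRC.

Coons, J.I., Langer, C., Ruddy, M., 2022. Rational partition models under iterative proportional scaling. arXiv:2206.00173.

Davies, I., Duarte, E., Portakal, I., Sorea, M.-Ş., 2023. Families of polytopes with rational linear precision in higher dimensions. *Foundations of Computational Mathematics* 23, 2151–2202.

Duarte, E., Görgen, C., 2020. Equations defining probability tree models. *Journal of Symbolic Computation* 99, 127–146. Statement numbers refer to arXiv:1802.04511.

Duarte, E., Solus, L., 2020. Algebraic geometry of discrete interventional models. arXiv:2012.03593.

Geiger, D., Meek, C., Sturmfels, B., 2006. On the toric algebra of graphical models. *Annals of Statistics* 34, 1463–1492.

Görgen, C., Leonelli, M., Marigliano, O., 2020. The curved exponential family of a staged tree. arXiv:2010.15515.

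Görgen, C., Maraj, A., Nicklasson, L., 2021. Staged tree models with toric structure. arXiv:2107.04516.

Mohri, M., 1997. Finite-state transducers in language and speech processing. *Computational Linguistics* 23, 269–311.

Mohri, M., Riley, M., 2001. A weight pushing algorithm for large vocabulary speech recognition. In: *Proceedings of Eurospeech 2001*.

Smith, J.Q., Anderson, P.E., 2008. Conditional independence and chain event graphs. *Artificial Intelligence* 172, 42–68.

Sturmfels, B., 1996. *Gröbner Bases and Convex Polytopes*. University Lecture Series 8. American Mathematical Society.
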